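# ESTIMATION AND ADAPTIVE ENCODING OF HIDDEN MARKOV PROCESSES WITH ZERO PROBABILITIES

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hidden Markov Models, boundary parameters, maximum-likelihood estimation, adaptive encoding, stochastic complexity

## Abstract

We determine the estimation exponents and the stochastic complexity of finite Hidden Markov Models in which transition and read-out probabilities may vanish. We assume that the number of states is known, the true transition matrix is primitive and invertible, and the read-out distributions are distinct. Each zero entry $e$ has an index $\kappa_e\in[1,2]$. Its maximum-likelihood estimate is at most $n^{-1/\kappa_e+o(1)}$, and this exponent is locally minimax. The Dirichlet$(a)$ mixture code loses $(p_0/2+a\sum_e1/\kappa_e+o(1))\log n$, where $p_0$ is the number of parameters left when the zeros are fixed. Every index in $(1,2)$ occurs with three states and three letters. If the labelling is fixed and a single zero, of index $1<\kappa<2$, is unknown, then the adaptive code with pseudocount $a$, re-estimated at sparse times, loses $((p_0+1)/2+(a-\frac12)/\kappa+o(1))\log n$ almost surely.

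## 1 Introduction

Many Hidden Markov Models have transitions or read-outs that never occur, and the user may not know which. The classical asymptotic theory [5], [7] treats interior parameters, where the estimation error is of order $n^{-1/2}$. Assuming that all probabilities are positive, Gerencsér and Molnár-Sáska [10] verified Rissanen's tail condition [15] and obtained the almost sure loss $\frac p2\log n$ for adaptive encoding with $p$ parameters. Consistency [9] and exponential forgetting [18] are known under weaker positivity conditions. Entropy rates near certain boundary points are expanded in [11], and the degeneracy of nearly independent observations is studied in [1].

On the boundary of a regular model the rate remains $n^{-1/2}$, see [16]. For independent samples from a two-component mixture, Battey, McCullagh and Xiang [4] studied a zero weight with infinite Fisher information. They showed that its estimate is positive with limiting probability $1-1/\alpha$ when the density ratio is attracted to an $\alpha$-stable law. This is the closest earlier work that we know. We know of no corresponding theory for Hidden Markov Models.

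We show here that heavy-tailed scores arise even with finitely many states and letters, and that they govern both estimation and encoding. An exponentially rare word can become exponentially more likely if a forbidden move is allowed once. As in Kesten's theory [13], the balance of two exponentials produces a continuously varying exponent.

For a primitive, invertible transition matrix, distinct read-out distributions and an otherwise arbitrary pattern of zeros, Theorem 4.1 describes which parameters can be distinguished from the true one, up to factors $n^{o(1)}$. Theorems 4.2 and 5.1 then give the optimal estimation exponents and the stochastic complexity. In one example with rational entries, four zeros are estimated at rate $n^{-\log_32}$, and the coefficient of $\log n$ for the uniform prior is $4+4\log_32$. By contrast, this coefficient is always rational in Watanabe's theory of analytic models with independent observations [19].

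Theorem 5.2 treats adaptive encoding with a fixed labelling, sparse re-estimation and one unknown zero of index strictly between 1 and 2. There the loss of $\frac12\log n$ per parameter found in [10] survives for exactly one pseudocount, the value $\frac12$ of Krichevsky and Trofimov [14].

## 2 Hidden Markov Models with zero entries

Let $(X_t,Y_t)$ have $N\ge2$ hidden states and a finite read-out space $\mathcal Y$. The parameter $\theta=(Q,b)$ consists of the transition probabilities $Q_{ij}$ and the read-out probabilities $b^i(y)$. We denote these entries by $\theta_e$. The set $\Theta$ of all parameters has dimension $p=N(N+|\mathcal Y|-2)$. A *relabelling* of $\theta$ is obtained by permuting the states. The following is assumed throughout.

**Condition 2.1** *The true transition matrix $Q^*$ is primitive and invertible, and the distributions $b^{*1},\dots,b^{*N}$ are pairwise distinct.*

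The true process is stationary, with state distribution $\pi>0$. Put $B(y)=\mathrm{diag}(b^i(y))$, and for a word $w=y_1\cdots y_l$ let

$$M_\theta(w)=B(y_1)Q\cdots B(y_l)Q,\qquad P_\theta(w)=\pi M_\theta(w)\mathbf 1 .$$

We omit the subscript when $\theta=\theta^*$. Replacing $\pi$ by another positive distribution changes $P_\theta(w)$ by a factor bounded away from $0$ and $\infty$. Hence Theorems 4.2 and 5.1 also hold when the likelihood is computed from any fixed positive initial distribution. The constants $C,c>0$ and $\rho<1$ may change from line to line.

Let $Z=\{e:\theta^*_e=0\}$ and $p_0=p-|Z|$. For $e\in Z$ let $A_e(w)=\partial P_\theta(w)/\partial\theta_e$ at $\theta^*$, with the entries treated as independent variables. This is the weight of the hidden paths that use $e$ once, with weight 1, and use no other zero entry. Thus $A_e\ge0$ and $\sum_{|w|=m}A_e(w)\le m$.

**Definition 2.1** *For $e\in Z$ and $s>1$ define the pressure*

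$$\Psi_e(s)=\limsup_{m\to\infty}\frac1m\log\sum_{|w|=m}A_e(w)^sP(w)^{1-s},\tag{1}$$

*where a term is $0$ if $A_e(w)=0$, and $+\infty$ if $P(w)=0<A_e(w)$. The index of $e$ is*

$$\kappa_e=\sup\big(\{1\}\cup\{s\in(1,2]:\Psi_e(s)\le0\}\big).$$

By Hölder's inequality, $\Psi_e(s)\le0$ for $1<s<\kappa_e$. A word with $P(w)=0<A_e(w)$ has extensions of every length with the same property, so its existence forces $\kappa_e=1$.

**Proposition 2.1** *Take states $0,1,2$ and letters $\bullet,+,-$. State $0$ always emits $\bullet$. State $1$ emits $+,-$ with probabilities $\frac45,\frac15$, and state $2$ with probabilities $\frac15,\frac45$. Let*

$$Q^*=\begin{pmatrix}1/2&1/4&1/4\\1-r&r&0\\1-r&0&r\end{pmatrix},\qquad \tfrac{10}{17}<r<1 .$$

*Then Condition 2.1 holds. The entries $b^1(\bullet),b^2(\bullet)$ have index $2$. The entries $Q_{12},Q_{21},b^0(+),b^0(-)$ have the index $\kappa\in(1,2)$ determined by $2^\kappa+2^{-\kappa}=5/(2r)$.*

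Thus every $\kappa\in(1,2)$ occurs, and $r=\frac34$ gives $\kappa=\log_23$.

**Proof:** The matrix $Q^*$ is primitive and $\det Q^*=r(r-\frac12)$. For $e=b^i(\bullet)$, moving a path to state $0$ at the time when it uses $e$ changes its weight by a bounded factor. Hence $A_e(w)\le C|w|P(w)$ and $\kappa_e=2$.

Let $e=Q_{12}$, and let $p_i$ be the product read-out law of state $i$. The letters $\bullet$ cut $w$ into runs. The ratio $A_e(w)/P(w)$ is a sum over the runs $x$ of terms comparable, up to an additive constant, to

$$L(x)=\sum_{x=uv}\frac{p_1(u)p_2(v)}{p_1(x)+p_2(x)} .$$

A given interval of length $l$ is a run with content $x$ with probability of order $r^l(p_1(x)+p_2(x))$. Since $p_1+p_2\ge\sqrt{p_1p_2}$,

$$\sum_{|x|=l}(p_1+p_2)(x)L(x)^s\le(l+1)^s\varphi^l,\qquad \varphi=\sum_{y=\pm}p_1(y)^{\frac{1+s}2}p_2(y)^{\frac{1-s}2}=\tfrac25(2^s+2^{-s}).$$

For a lower bound let $l$ be even. Keep the terms with $|u|=|v|$ in which $u$ has as many pluses as $v$ has minuses. For these $p_1(x)=p_2(x)$, and the Cauchy–Schwarz inequality over the number of pluses gives at least $c\varphi^l/l$. Words without $\bullet$ therefore contribute at least $c(r\varphi)^m/m$ to the sum in (1) when $r\varphi>1$ and $m$ is large and even. Hence $\Psi_e(s)\le0$ if and only if $r\varphi\le1$.

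The entry $Q_{21}$ is symmetric. For $b^0(y)$ the numerators are $p_i(u)p_j(v)$ with $x=uyv$. Those with $i=j$ contribute $O(l)$ to $L(x)$, and the others are estimated as above. ∎

We record two elementary facts. Let $|\theta-\theta^*|\le r$, $\max_{e\in Z}\theta_e\le\varepsilon$ and $|w|=l\le c/r$. Sorting paths by the number of times they use zero entries gives

$$P_\theta(w)=(1+O(lr))\Big(P(w)+\sum_{e\in Z}\theta_eA_e(w)\Big)+R_\theta(w),\qquad R_\theta\ge0,\tag{2}$$

$$\sum_{|w|=l}\sup_\theta R_\theta(w)\le Cl^2\varepsilon^2,\qquad\sum_{|w|=l}\sup_\theta P_\theta(w)\le1+Clr.\tag{3}$$

The suprema are over the stated range. To bound them, replace each entry by its maximum, which leaves all row sums below $1+Cr$.

Secondly, $(Q^{*g})_{ij}=\pi_j(1+O(\rho^g))$. So if $k$ blocks of observations are separated by gaps of length at least $g$, then

$$\text{their joint law is within a factor }(1+O(\rho^g))^k\text{ of the product law.}\tag{4}$$

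The next lemma is a quantitative form of identifiability, cf. [2]. Its proof is the spectral reconstruction used in [12].

**Lemma 2.1** *There is $m_0$ such that, for every $\theta\in\Theta$ and every probability vector $\nu$, some relabelling $\theta'$ of $\theta$ satisfies*

$$|\theta'-\theta^*|\le C\max_{|w|=m_0}|\nu M_\theta(w)\mathbf 1-P(w)| .$$

**Proof:** Choose numbers $c_y$ such that $\sum c_yB^*(y)$ has distinct diagonal entries. The span of the vectors $M(v)\mathbf 1$ is invariant under $\sum_yM(y)=Q^*$. It is therefore invariant under $(Q^*)^{-1}$, and so under each $B^*(y)$. It contains $\mathbf 1$, so it is $\mathbb R^N$. In the same way the vectors $\pi M(u)$ span $\mathbb R^N$. Choose words $u_i,v_j$ giving bases.

Let $U$ have rows $\nu M_\theta(u_i)$ and let $V$ have columns $M_\theta(v_j)\mathbf 1$. The entries of $U\mathbf 1$, $UV$ and $H_y=UB(y)QV$ are probabilities of words of length at most some $m_0$. We may suppose that they are close to their true values, since otherwise the claim is trivial. Then $H=\sum H_y=UQV$ is invertible, and

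$$H_yH^{-1}=UB(y)U^{-1},\qquad H(UV)^{-1}=UQU^{-1}.$$

The matrix $\sum c_yH_yH^{-1}$ has simple eigenvalues. Its spectral projections, applied to $U\mathbf 1$, give the columns of $U$ up to order. Thus a relabelling of $\theta$ is a smooth function of the word probabilities. ∎

Uniform stability of the filter is not available without positivity. We use the following substitute, adapted from the exterior-product argument of [6].

**Lemma 2.2** *There is a neighbourhood $\mathcal N$ of $\theta^*$ such that $\omega(w)=\sup_{\theta\in\mathcal N}\|\wedge^2M_\theta(w)\|^{1/2}$ satisfies $\sum_{|w|=g}\omega(w)\le C\rho^g$. For $\theta\in\mathcal N$ and probability vectors $\alpha,\alpha'$ giving positive denominators,*

$$\left\|\frac{\alpha M_\theta(w)}{\alpha M_\theta(w)\mathbf 1}-\frac{\alpha'M_\theta(w)}{\alpha'M_\theta(w)\mathbf 1}\right\|_1\le\frac{C\omega(w)^2}{\alpha M_\theta(w)\mathbf 1\cdot\alpha'M_\theta(w)\mathbf 1}.\tag{5}$$

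**Proof:** Let $P_i$ be the true law started from state $i$, and put $z_i(w)=P_i(w)/P(w)$. Under $P$, $z_i(Y_1^g)$ is a bounded martingale, so it converges in $L^1$. Hence for each fixed $v$,

$$\sum_{|w|=g}|P_i(wv)-z_i(w)P(wv)|\to0 .$$

Words with $P(w)=0$ have $M(w)=0$ and are omitted.

Take the invertible matrix $V$ of the previous proof at $\theta^*$. Then $M(w)V=(P_i(wv_j))$ is a matrix of rank at most one plus an error $E(w)$. Both have norm $O(P(w))$, and $\sum_{|w|=g}\|E(w)\|\to0$. Therefore $\|\wedge^2M(w)\|\le CP(w)\|E(w)\|$, and the Cauchy–Schwarz inequality gives $\sum_{|w|=g}\|\wedge^2M(w)\|^{1/2}\to0$.

Thus $\sum_{|w|=g}\omega(w)<1$ for some $g$ and a small $\mathcal N$. These sums are submultiplicative in $g$, which proves the first claim. Inequality (5) follows by taking a common denominator. ∎

## 3 Products of nonnegative matrices and rare words

Positive pressure supplies informative words only along a subsequence of lengths, whereas we need them at every scale. Concatenating such words does not suffice, because the zero entry may be used only once. Instead we lengthen them from the inside. The tool is Simon's theorem [17], which is used in [8] for a related approximation of min-plus products.

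**Proposition 3.1** ([17]) *Given a homomorphism from nonempty words to a finite semigroup, there is $H$ such that every word is the root of an ordered tree with at most $H$ levels and the following properties. The leaves are letters. Each inner node is the concatenation of its children. Either it has two children, or all its children have the same idempotent image.*

**Theorem 3.1** *Let $G(y)$, $y\in\mathcal Y$, be nonnegative $d\times d$ matrices, extended multiplicatively to words, and let $\eta>0$. For all large $m$ the set $\mathcal Y^m$ can be partitioned into at most $e^{\eta m}$ classes with the following property. For each class $W$ and each $k\ge1$ there is a set $W_k$ of $|W|^k$ words, of a common length at most $km$, such that*

$$\big(e^{-\eta m}G(w)_{ij}\big)^k\le G(w')_{ij}\le\big(e^{\eta m}G(w)_{ij}\big)^k$$

*for all $w\in W$, $w'\in W_k$ and all $i,j$.*

**Proof:** The *pattern* of a word $u$ is the relation $\{(i,j):G(u)_{ij}>0\}$. Patterns form a finite semigroup. Positive entries of $G(u)$ lie between $e^{-C|u|}$ and $e^{C|u|}$. Fix a small $\tau>0$; constants $C$ do not depend on it.

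*Factorization.* Take the tree of $w\in\mathcal Y^m$. Its nodes have total length at most $Hm$. So for some $1\le j\le\lceil H\tau^{-2}\rceil$, with $\ell=\tau^{2j}m$, the nodes of length in $(\tau^2\ell,\ell]$ have total length at most $\tau^2m$. Call these nodes medium, longer nodes large, and shorter nodes small. At most $Cm/\ell$ nodes are not small. For large $m$ we have $\tau^2\ell\ge1$.

The non-large children of large nodes partition $w$. Set aside the medium ones and the small ones whose parent has two children. Their total length is at most $C\tau^2m$. The rest form at most $Cm/\ell$ maximal runs of consecutive small siblings, and each run has a single idempotent pattern.

Merge the nodes of each run into *pieces* of length at most $2\tau\ell$, all but the last of length at least $\tau\ell$. This gives

$$w=z_0u_1z_1\cdots u_Rz_R,\qquad \sum|z_r|\le C\tau^2m,\qquad R\le\frac{Cm}{\tau\ell}=O_\tau(1),$$

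where the $u_r$ are the pieces and the $z_r$ may be empty.

*Classes.* Classify words by $\ell$, the lengths of the factors, the grouping of pieces into runs, the words $z_r$, and the values $\lfloor\log G(u_r)_{ij}\rfloor\in\mathbb Z\cup\{-\infty\}$. There are at most $m^{O_\tau(1)}e^{C\tau^2m}$ classes. Given a $k$-tuple from a class $W$, let $u_r'$ be the concatenation of its $k$ pieces with index $r$, and put

$$w'=z_0u_1'z_1\cdots u_R'z_R .$$

These $|W|^k$ distinct words form $W_k$.

*Comparison.* Let $E$ be the pattern of $u_r$. It is idempotent, hence transitive, and it is also the pattern of $u_r'$. Call $(i,j)\in E$ *recurrent* if $(j,i)\in E$. The recurrent pairs form disjoint squares $S\times S$, and an $E$-path between two states of $S$ stays in $S$.

The entries of $G(u_r)$ in one such square agree up to a factor $e^{C\tau^2\ell}$. This is clear if $u_r$ consists of at most two nodes. Otherwise remove its first and last node, leaving a word $v$. Each entry in question then equals $e^{O(\tau^2\ell)}\sum_{i,j\in S}G(v)_{ij}$. It follows that for $(i,j)\in E$,

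$$|\log G(u_r')_{ij}-k\log G(u_r)_{ij}|\le\begin{cases}Ck\tau^2\ell&\text{if }(i,j)\text{ is recurrent},\\ Ck\tau\ell&\text{in every case.}\end{cases}$$

Expand $G(w)_{ij}$ and $G(w')_{ij}$ over the states at the boundaries of the factors. The two sums have the same positive terms, and there are $O_\tau(1)$ of them. Along a positive term each run has at most $d$ non-recurrent steps, because a state left by such a step cannot be revisited in that run. Hence the logarithm of a term for $w'$ differs from $k$ times that for $w$ by at most

$$Ck\Big(R\tau^2\ell+\frac m\ell\,\tau\ell+\tau^2m\Big)\le Ck\tau m .$$

Take $\tau$ small and then $m$ large. ∎

**Proposition 3.2** *Let $e\in Z$ and $\kappa_e<s\le2$. For every sufficiently small $\varepsilon>0$ there is a set $W$ of words, of a common length at most $C\log(1/\varepsilon)$, such that*

$$\varepsilon A_e(W)\ge\varepsilon^s,\qquad P(W)\le\frac{\varepsilon A_e(W)}{\log(1/\varepsilon)} .$$

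**Proof:** If some word has $P(w)=0<A_e(w)$, take $W=\{w\}$. Otherwise the sum in (1) is finite, and it exceeds $e^{8\eta m}$ for some $\eta>0$ and infinitely many $m$. Apply Theorem 3.1 to

$$G(y)=\begin{pmatrix}M(y)&\partial M_\theta(y)/\partial\theta_e|_{\theta^*}\\0&M(y)\end{pmatrix},$$

and fix one large such $m$. Some class $W$ contains a word $w$ with $|W|A_e(w)^sP(w)^{1-s}\ge e^{7\eta m}$. Put $x=e^{-2\eta m}A_e(w)$ and $z=e^{2\eta m}P(w)$. Both $A_e$ and $P$ are fixed positive combinations of certain entries of $G$. Hence $A_e(w')\ge x^k$ and $P(w')\le z^k$ on $W_k$.

Put $t=x/z$ and $h=|W|x\,t^{s-1}$, so that $h\ge e^{\eta m}>1$. Since $(|W|x)^k\le A_e(W_k)\le km$ for all $k$, we have $|W|x\le1$, and so $t>1$. Let $k$ be the least integer with $t^k\ge\varepsilon^{-1}\log(1/\varepsilon)$. Then $P(W_k)\le t^{-k}A_e(W_k)$, and for small $\varepsilon$,

$$A_e(W_k)\ge h^kt^{-k(s-1)}\ge h^k\Big(\frac{\varepsilon}{t\log(1/\varepsilon)}\Big)^{s-1}\ge\varepsilon^{s-1}.$$

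Thus $W_k$ is the required set. ∎

## 4 Estimation of Hidden Markov Models with zero entries

Define

$$d(\theta)=|\theta-\theta^*|^2+\sum_{e\in Z}\theta_e^{\kappa_e},$$

and let $\Delta(\theta)$ be the minimum of $d$ over the relabellings of $\theta$. The following theorem says that about $1/\Delta(\theta)$ observations are necessary and sufficient to distinguish $\theta$ from $\theta^*$.

**Theorem 4.1** *Assume Condition 2.1 and let $0<\delta<1$. There is $c>0$ such that for all large $n$ and all $\theta\in\Theta$:*

*(a) if $\Delta(\theta)\ge n^{-1+\delta}$, then $\sum_{|w|=n}\sqrt{P(w)P_\theta(w)}\le\exp(-n^c)$;*

*(b) if $d(\theta)\le n^{-1-\delta}$, then $\sum_{|w|=n}|P(w)-P_\theta(w)|\le n^{-c}$.*

**Proof:** For part (a) we use a test based on blocks.

**Lemma 4.1** *Let $f:\mathcal Y^m\to[0,1]$ with $m\le C\log n$. Suppose that $f$ has mean $\alpha$ under $P$, and mean at least $\beta\ge\alpha$ under $\theta$ from every initial state. Then the sum in (a) is at most*

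$$2\exp\big(-cn(\sqrt\beta-\sqrt\alpha)^2/\log n\big).$$

To see this, let $F$ be the sum of $f$ over $k\ge cn/\log n$ blocks separated by gaps of length $C\log n$. For $t\ge0$, (4) and the Markov property give

$$Ee^{tF}\le2e^{k\alpha(e^t-1)},\qquad E_\theta e^{-tF}\le e^{k\beta(e^{-t}-1)}.$$

By the Cauchy–Schwarz inequality, the sum in (a) is at most the geometric mean of these expectations. Take $e^t=\sqrt{\beta/\alpha}$, or let $t\to\infty$ if $\alpha=0$. This proves the lemma.

Suppose first that every relabelling $\theta'$ of $\theta$ has $|\theta'-\theta^*|^2\ge n^{-1+\delta/2}$. As $\nu$ varies, the laws $\nu M_\theta(\cdot)\mathbf 1$ on $\mathcal Y^{m_0}$ form a convex set. By Lemma 2.1 its distance from $P$ is at least $cn^{-1/2+\delta/4}$. A separating hyperplane gives $f$ with $\beta-\alpha\ge cn^{-1/2+\delta/4}$, and Lemma 4.1 proves (a).

Otherwise relabel so that $|\theta-\theta^*|^2<n^{-1+\delta/2}$. This changes $P_\theta$ by a bounded factor. Some $e\in Z$ then has $\theta_e^{\kappa_e}\ge cn^{-1+\delta}$, and necessarily $\kappa_e<2$. Put $\varepsilon=\theta_e\ge1/n$ and $s=\min(2,\kappa_e+\delta/4)$, so that $\varepsilon^s\ge n^{-1+\delta/2}$.

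Take $W$ from Proposition 3.2. By (2), $P_\theta(W)\ge\varepsilon A_e(W)/2$. For some fixed $r$ all entries of $Q^r$ are at least $c$. Let $f$ indicate that a word of $W$ follows the first $r$ letters. We may take $\beta=c\varepsilon A_e(W)\ge cn^{-1+\delta/2}$, while $\alpha=o(\beta)$. Lemma 4.1 again proves (a).

For (b) let $g=\lceil C\log n\rceil$ with $C$ large. Let $\tilde P_\theta$ be the Markov law of order $g$ whose first $g$ letters have law $P_\theta$ and whose transition probabilities are $P_\theta(wy)/P_\theta(w)$.

Given the observations before a window of length $g$, the window has law $\alpha M_\theta(w)\mathbf 1\le CP_\theta(w)$, where $\alpha$ is the filter. Use (5) with $\alpha'=\pi$, together with $\min(2,x)\le\sqrt{2x}$. The mean $\ell^1$ distance between the next-letter laws of $P_\theta$ and $\tilde P_\theta$ is then at most $C\sum_w\omega(w)$. Summing over time, the two laws on $\mathcal Y^n$ are within $Cn\rho^g\le1/n$ of each other. This holds also for $\theta^*$.

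Let $D_l$ be the Kullback–Leibler divergence of $P$ from $P_\theta$ on $\mathcal Y^l$. The law $\tilde P$ is stationary and has the same $(g+1)$-marginals as $P$. So on $\mathcal Y^n$,

$$D(\tilde P\|\tilde P_\theta)=D_g+(n-g)(D_{g+1}-D_g)\le nD_{g+1}.$$

On $\mathcal Y^{g+1}$ we have $P_\theta\ge P/2$. Consequently

$$D_{g+1}=\sum\Big(P_\theta-P-P\log\frac{P_\theta}P\Big)\le C\sum\min\Big(|P_\theta-P|,\frac{|P_\theta-P|^2}{P}\Big).$$

By (2) and (3), for any $s_e\in[1,2]$ this is at most

$$Cg^2|\theta-\theta^*|^2+C\sum_{e\in Z}\theta_e^{s_e}\sum_{|w|=g+1}A_e(w)^{s_e}P(w)^{1-s_e}.$$

If $\kappa_e=1$, take $s_e=1$; the inner sum is then $\sum A_e(w)\le g+1$. Otherwise take $s_e$ slightly below $\kappa_e$; the inner sum is then at most $e^{o(g)}=n^{o(1)}$. Thus $D_{g+1}\le n^{-1-\delta/2}$, and Pinsker's inequality proves (b). ∎

**Theorem 4.2** *Assume Condition 2.1, and let $\hat\theta_n$ be a maximum-likelihood estimate over $\Theta$. For each $0<\delta<1$ there is $c>0$ such that, for large $n$,*

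$$P\big(\Delta(\hat\theta_n)\ge n^{-1+\delta}\big)\le\exp(-n^c).$$

*In particular, after relabelling, with probability 1,*

$$|\hat\theta_n-\theta^*|\le n^{-1/2+o(1)},\qquad\hat\theta_{n,e}\le n^{-1/\kappa_e+o(1)}\quad(e\in Z).$$

*Conversely, for $e\in Z$ let $\theta^{(n)}$ arise from $\theta^*$ by moving mass $\varepsilon_n=n^{-1/\kappa_e-\delta}$ to $e$ from a positive entry of the same row. Under one of $\theta^*$ and $\theta^{(n)}$, any estimator of $\theta_e$ errs by at least $\varepsilon_n/2$ with probability at least $\frac12-o(1)$.*

**Proof:** Round the entries of $\theta$ up to multiples of $n^{-2}$ and renormalize the rows. The result $\theta'$ takes at most $n^C$ values. It satisfies $|\Delta(\theta')-\Delta(\theta)|\le Cn^{-2}$, and $P_\theta\le2P_{\theta'}$ on $\mathcal Y^n$. Apply Markov's inequality and Theorem 4.1(a) to $\sqrt{P_{\theta'}/P}$, and sum over $\theta'$. With a smaller $c$ we obtain

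$$P\Big(\sup_{\Delta(\theta)\ge n^{-1+\delta}}\frac{P_\theta(Y_1^n)}{P(Y_1^n)}>e^{-n^c}\Big)\le e^{-n^c}.\tag{6}$$

This and the Borel–Cantelli lemma give the upper bounds. Finally, $d(\theta^{(n)})\le n^{-1-\delta/2}$ for large $n$. By Theorem 4.1(b), the two error probabilities of any test between $\theta^*$ and $\theta^{(n)}$ add up to at least $1-o(1)$. ∎

## 5 Encoding of Hidden Markov Models with zero entries

Fix $a>0$. Let $\Pi$ be a prior on $\Theta$ whose density lies between two positive multiples of $\prod_f\theta_f^{a-1}$. The loss in code length of the corresponding mixture code is

$$L_n=-\log\int P_\theta(Y_1^n)\,\Pi(d\theta)+\log P(Y_1^n).$$

**Theorem 5.1** *Under Condition 2.1 we have, with probability 1 and in $L^1$,*

$$\lim_{n\to\infty}\frac{L_n}{\log n}=\lambda:=\frac{p_0}2+a\sum_{e\in Z}\frac1{\kappa_e}.$$

**Proof:** Near $\theta^*$ use as coordinates the entries $\theta_e$, $e\in Z$, and $p_0$ further affine coordinates. They show that $\Pi(\Delta\le t)\asymp\Pi(d\le t)\asymp t^\lambda$ as $t\to0$. Let $T$ run through the powers of 2.

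The integral of $P_\theta(Y_1^n)/P(Y_1^n)$ over $\{\Delta\le T^{-1+\delta}\}$ is a nonnegative supermartingale in $n$. With probability at least $1-T^{-\delta}$ it never exceeds $CT^{\delta-(1-\delta)\lambda}$. For $T\le n\le2T$ the remaining integral is controlled by (6). The Borel–Cantelli lemma gives $\liminf L_n/\log n\ge(1-\delta)\lambda-\delta$.

Next let $B=\{d\le T^{-1-\delta}\}$, and let $P_B$ be the mixture under $\Pi(\cdot\,|B)$. Let $F$ be the event that $P_B(Y_1^n)<P(Y_1^n)/2$ for some $n\le T$. Stopping at the first such $n$ shows that $P_B(F)\le P(F)/2$. Theorem 4.1(b) then gives $P(F)\le2T^{-c}$. Outside $F$ we have $L_n\le-\log(\Pi(B)/2)$ for all $n\le T$. Hence $\limsup L_n/\log n\le(1+\delta)\lambda$ almost surely. Now let $\delta\to0$.

Finally, $P_\theta\ge cP$ on $\mathcal Y^n$ when $|\theta-\theta^*|\le c/n$, so $L_n\le C\log n$. Together with $P(L_n<-x)\le e^{-x}$ this gives uniform integrability. ∎

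**Remark 5.1** *In Proposition 2.1 we have $p=12$ and $p_0=6$. For $r=\frac34$ and the uniform prior, $\lambda=4+4\log_32\approx6.52$, although every word probability is a polynomial in $\theta$ and $\theta^*$ is rational.*

We turn to adaptive encoding. Fix $e\in Z$ and suppose that the other zeros are known. The model

$$\Theta_e=\{\theta\in\Theta:\theta_f=0\text{ for }f\in Z\setminus\{e\}\}$$

has $p_0+1$ parameters. To fix the labelling, let $\Theta'$ be any compact neighbourhood of $\theta^*$ in $\Theta_e$ containing no other relabelling of $\theta^*$. Fix a positive initial distribution $q$ and write $P^q_\theta(w)=qM_\theta(w)\mathbf 1$. From now on $\hat\theta_n$ maximizes

$$P_\theta^q(Y_1^n)\prod_{f\notin Z\setminus\{e\}}\theta_f^{\,a}$$

over $\Theta'$. The pseudocount $a>0$ keeps all code lengths finite.

The estimate is recomputed at deterministic times $0=n_0<n_1<\cdots$ satisfying

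$$n_{i+1}/n_i\to1,\qquad\log i/\log n_i\to0.\tag{7}$$

An example is $n_i=i+\lfloor e^{\sqrt i}\rfloor$ for $i\ge1$. For $n_i<t\le n_{i+1}$ the loss is

$$s_t=-\log P^q_{\hat\theta_{n_i}}(Y_t|Y_1^{t-1})+\log P(Y_t|Y_1^{t-1}).$$

**Theorem 5.2** *Assume Condition 2.1 and (7), and suppose that the single unknown zero has index $1<\kappa<2$. Then for the code just described, with probability 1,*

$$\lim_{n\to\infty}\frac1{\log n}\sum_{t=1}^ns_t=\lambda':=\frac{p_0+1}2+\frac{a-\frac12}{\kappa}.$$

As $a\to0$, the contribution of the zero entry tends to $\frac12(1-1/\kappa)$, half of the probability found in [4]. We do not know that the tails are regularly varying here, and the proof does not use a stable limit law. It rests on three lemmas. The first is a uniform version of the classical two-term renewal expansion.

**Lemma 5.1** *Let $S_k$ be a random walk with $S_0=0$ whose steps $X$ lie in $[-h,1]$ and have mean $-\mu<0$. Put $U(x)=\sum_{k\ge0}P(x+S_k>0)$. For every $x>0$,*

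$$\Big|U(x)-\frac x\mu-\frac{EX^2}{2\mu^2}\Big|\le\frac{4h}\mu .$$

**Proof:** By Chernoff's bound, $U$ is finite and decays exponentially at $-\infty$. Stop when $x+S_k$ first becomes nonpositive. Wald's identity gives

$$U(-h)\le U(x)-x/\mu\le U(0)+h/\mu .$$

Let $G$ be the mean number of visits of $S_k$ to $[-h,h]$. The difference $U(0)-U(-h)$ counts visits to $(0,h]$, so it is at most $G$.

For each $j\ge0$ the walk visits the middle third of $(-3(j+1)h,-3jh]$ almost surely. It therefore spends mean time at least $G$ in that interval. Thus $U(3jh)\ge jG$, and letting $j\to\infty$ gives $G\le3h/\mu$. Hence $U(x)-x/\mu$ oscillates by at most $4h/\mu$ on $x>0$.

Finally, as $t\downarrow0$,

$$t\int_{\mathbb R}e^{-tx}U(x)\,dx=\frac1{1-Ee^{tX}}=\frac1{t\mu}+\frac{EX^2}{2\mu^2}+o(1).$$

The part $x<0$ contributes $o(1)$. So $EX^2/(2\mu^2)$ is a limit of averages of $U(x)-x/\mu$ over $x>0$. ∎

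**Lemma 5.2** *Let $\xi_j\ge-D$ be bounded, nondegenerate, independent and identically distributed, with mean zero. Put $K(u)=-E\log(1+u\xi_1)$. Let $\tilde\varepsilon_k$ maximize $\sum_{j\le k}\log(1+u\xi_j)+a\log u$ on $(0,1/(2D)]$, and put $V_k=kK(\tilde\varepsilon_k)$. The following hold with constants depending only on $a$.*

*(i) $P(\tilde\varepsilon_k>u)\le Ce^{-ckK(u)}$. In particular, each moment of $V_k$ is bounded.*

*(ii) If $V'$ is the analogue of $V_k$ after deleting a fixed set of $\tau k$ variables, $\tau\le\frac12$, then $E|V_k-V'|^2\le C\tau^{1/4}$.*

*(iii) If $k<k'$ and $u_k,u_{k'}\le1/(2D)$ satisfy $K(u_k)=1/k$ and $K(u_{k'})=1/k'$, then*

$$\sum_{j=k}^{k'-1}\frac{EV_j}j=\frac12\log\frac{k'}k+\Big(a-\frac12\Big)\log\frac{u_k}{u_{k'}}+O(1).$$

**Proof:** By scaling take $D=1$. Put $x_j(u)=u\xi_j/(1+u\xi_j)\in[-2u,1]$. For $z\ge-\frac12$ we have $z-\log(1+z)\asymp z^2/(1+z)\ge c\log^2(1+z)$. Since $E\xi_j=0$, it follows that

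$$-Ex_j(u)=uK'(u)\asymp K(u),\quad Ex_j(u)^2=u^2K''(u)\le2uK'(u),\quad E\log^2(1+u\xi_j)\le CK(u).\tag{8}$$

By concavity, for $u<\frac12$,

$$\tilde\varepsilon_k>u\iff a+\sum_{j\le k}x_j(u)>0.\tag{9}$$

Now $Ee^{x_j(u)/4}\le1-uK'(u)/8$, which proves (i).

For (ii) we may assume $t=\tau^{1/4}\le\frac12$. Let $\varepsilon'$ be the maximizer for the retained variables. By concavity, their version of $a+\sum x_j(u)$ is at least $at$ at $u=(1-t)\varepsilon'$. It is at most $-at$ at $u=(1+t)\varepsilon'$, provided that this point is below $\frac12$.

The deleted variables are independent of $\varepsilon'$. By (8) and (i), their contribution at either point has second moment at most $C\tau$. Therefore $P(|\tilde\varepsilon_k/\varepsilon'-1|>t)\le C\tau^{1/2}$. Outside this event, $uK'\asymp K$ gives $|V_k-V'|\le CtV'$. On the event, use (i) and the Cauchy–Schwarz inequality.

For (iii) write $EV_j/j=\int_0^{1/2}K'(u)P(\tilde\varepsilon_j>u)\,du$. Replace the sum over $k\le j<k'$ by the sum over all $j\ge0$, and the range of integration by $[u_{k'},u_k]$. By (i) and the substitution $y=K(u)$, the change is at most

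$$\sum_{l\in\{k,k'\}}\Big(\int_0^{1/l}l\,dy+\int_{1/l}^\infty\sum_{j\ge l}Ce^{-cjy}\,dy\Big)=O(1).$$

By (8), (9) and Lemma 5.1 with $h=2u$,

$$K'(u)\sum_{j\ge0}P(\tilde\varepsilon_j>u)=\frac au+\frac{K''(u)}{2K'(u)}+O(1).$$

Integrate, and use $K'(u_k)\asymp1/(ku_k)$. ∎

The third lemma reduces the Hidden Markov likelihood to independent variables. Write $\theta\in\Theta_e$ as $\theta^*+\eta+\varepsilon v$. Here $\eta$ ranges over the $p_0$-dimensional space of directions preserving all zeros and row sums, and $v$ moves unit mass to $e$ from a positive entry of its row. Put

$$\beta=\tfrac14\Big(\frac1\kappa-\frac12\Big),\qquad m=\lceil T^\beta\rceil,\qquad\mathcal B=\{|\eta|\le T^{-1/2+\delta},\ 0\le\varepsilon\le T^{-1/\kappa+\delta}\},$$

where $0<\delta<\min(\beta/100,\kappa-1)$ is fixed. Let $\ell_n(\theta)=\log\big(P^q_\theta(Y_1^n)/P^q_{\theta^*}(Y_1^n)\big)$.

**Lemma 5.3** *Assume Condition 2.1 and $1<\kappa<2$. For large $T$ one can construct, jointly with $Y$, independent and identically distributed, finitely valued pairs $(\sigma_j,\xi_j)$ of mean zero, with $|\sigma_j|\le Cm$ and $\xi_j\ge-Cm$, having the following property. Put $J=\mathrm{Cov}\,\sigma_1$ and*

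$$\psi_j(\theta)=\eta^T\sigma_j-\tfrac12\eta^TJ\eta+\log(1+\varepsilon\xi_j).$$

*For each $n\in[T,T^{1+\delta}]$, with $k=\lfloor n/m\rfloor$,*

$$P\Big(\sup_{\mathcal B}\Big|\ell_n-\sum_{j\le k}\psi_j\Big|>T^{-\beta/5}\Big)\le T^{-\beta/5}.\tag{10}$$

**Proof:** *Expansion on short words.* For $|w|=l\le m$ and $P(w)>0$ let $\Lambda_\theta(w)=\log(P_\theta(w)/P(w))$. At $\theta^*$, let $\sigma(w)$ and $-h(w)$ be its gradient and Hessian in $\eta$, and let $\xi(w)$ be its derivative in $\varepsilon$.

Consider the total weight of the paths avoiding $e$, divided by $P(w)$. Its logarithm is bounded and analytic for complex $|\eta|+|\varepsilon|\le c/l$, so its derivatives of order $i$ are $O(l^i)$. In particular $|\sigma|\le Cl$, $|h|\le Cl^2$ and $\xi=A_e/P+O(l)$. Adding the paths that use $e$, as in (2), we get

$$\frac{P_{\eta,\varepsilon}}{P_{\eta,0}}=1+\varepsilon\xi+O\Big(\varepsilon(|\eta|+\varepsilon)\big(l^2+lA_e/P\big)+R_\theta/P\Big).$$

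Both this ratio and $1+\varepsilon\xi$ are at least $\frac12$. Using (3) we conclude that

$$E\sup_{\mathcal B}\Big|\Lambda_\theta-\eta^T\sigma+\tfrac12\eta^Th\eta-\log(1+\varepsilon\xi)\Big|\le Cl^3T^{-1-4\beta+3\delta}.\tag{11}$$

Differentiating $\sum_wP_\theta(w)=1$ gives $E\sigma=0$, $Eh=\mathrm{Cov}\,\sigma$ and $E\xi=0$. The last identity uses $\kappa>1$, which implies that $A_e$ vanishes wherever $P$ does.

*Finite memory.* Let $g=\lceil C\log T\rceil$ with $C$ large. Outside an event of probability $T^{-7}$, every window $w=Y_{t-l}^{t-1}$ with $l\le g$ and $t\le T^2$ satisfies

$$\sup_{\mathcal B}P_\theta(w)\le T^{10}P(w),\qquad M(w)_{X_{t-l}X_t}\ge T^{-10}P(w),$$

and, if $l=g$, also $\omega(w)\le T^{-100}P(w)$. Indeed, each inequality fails with probability $O(T^{-10})$. This follows respectively from (3), from summing $\pi_iM(w)_{ij}$ over the offending triples, and from Lemma 2.2. Also $M_\theta(w)\ge M(w)/2$ entrywise on $\mathcal B$.

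Start the filter $\alpha_t$ with parameter $\theta\in\mathcal B$ at any time, from $q$ or $\pi$. We claim that $\alpha_t(X_t)\ge T^{-21}$. During the first $g$ steps the displayed bounds give $\alpha_t(X_t)\ge cT^{-20}$.

Suppose the claim holds at time $t-g$, and let $w=Y_{t-g}^{t-1}$. Then $\alpha_{t-g}M_\theta(w)\mathbf 1\ge cT^{-31}P(w)$. By (5), $\alpha_t$ is within $CT^{-169}$ of $\pi M_\theta(w)/P_\theta(w)$, whose coordinate $X_t$ is at least $cT^{-20}$. This proves the claim by induction.

Both of these vectors give $Y_t$ probability at least $cT^{-21}$. Hence, after the first $g$ letters, each increment of the log-likelihood ratio equals

$$\gamma_t=\Lambda_\theta(Y_{t-g}^t)-\Lambda_\theta(Y_{t-g}^{t-1})$$

up to $O(T^{-100})$, uniformly on $\mathcal B$ and in the starting time.

*Removing the gaps.* Cut time into periods of length $m$, and let $B_j$ consist of the first $m-g$ letters of period $j$. Up to $O(T^{-90})$, the difference $\ell_n-\sum_{j\le k}\Lambda_\theta(B_j)$ consists of three kinds of terms:

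- the initial term $\ell_g$;
- minus $\Lambda_\theta$ of the first $g$ letters of each block;
- at most $2gk+m$ increments $\gamma_t$.

By the path bounds (2) and (3), which hold equally with $q$, we have $E\sup_{\mathcal B}|\ell_g|\le CgT^{-1/2+\delta}$. Sort the other windows by their type and by their starting time modulo $2g+1$. This gives $O(g)$ groups, each containing at most $n'=T^{1-\beta+2\delta}$ windows separated by gaps of length at least $g$. By (4) we may treat each group as independent, at the cost of a factor 2 in expectations.

Put $s=\kappa-\delta$. These windows have length $O(\log T)$, so $E|\xi|^s\le T^{o(1)}$ by Definition 2.1. Hence

$$z:=n'\,T^{(-1/\kappa+\delta)s}E|\xi|^s\le T^{-\beta+6\delta}.$$

We use $|\log(1+x)-x|\le C|x|^s$ for $x\ge-\frac12$. We also use the inequality $E|\sum\xi_j|^s\le2\sum E|\xi_j|^s$, valid for independent centred variables and $1\le s\le2$, see [3]. By (11), the mean supremum over $\mathcal B$ of the absolute sum over a group is at most

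$$C\big(g\sqrt{n'}\,T^{-1/2+\delta}+g^2n'T^{-1+2\delta}+z^{1/s}+z+g^3n'T^{-1-4\beta+3\delta}\big)\le T^{-\beta/2+4\delta}.$$

*The blocks.* By (4), the first $\lfloor T^{1+\delta}/m\rfloor$ blocks can be coupled to agree with independent copies outside probability $T^{-7}$. Let $\sigma_j,\xi_j,h_j$ be the functions above evaluated on these copies. The remainders in (11) contribute at most $CT^{-2\beta+4\delta}$ in mean. Replacing $\sum_{j\le k}h_j$ by $kJ$ contributes at most $Cm^2\sqrt k\,T^{-1+2\delta}\le CT^{-2\beta+3\delta}$. Markov's inequality now gives (10). ∎

**Proof of Theorem 5.2:** Put $S_n=\sum_{t\le n}s_t$. Let $T$ be a large update time, and let $T'$ be the last update time not exceeding $T^{1+\delta}$. By (7) there are $T^{o(1)}$ update times between them. We first estimate $S_{T'}-S_T$.

*Scales.* Use Lemma 5.3, with $K$ as in Lemma 5.2, and put $\mathcal K(\theta)=\frac12\eta^TJ\eta+K(\varepsilon)$. By (8), $\sum_{j\le k}\psi_j(\theta)$ has mean $-k\mathcal K$ and variance at most $Ck\mathcal K$. It is therefore tight if $k\mathcal K$ is bounded, and it tends to $-\infty$ in probability if $k\mathcal K\to\infty$.

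Compare this with (10) and Theorem 4.1 along deterministic sequences $\theta\in\mathcal B$. For any fixed $\delta'>0$, we find that $k\mathcal K\to\infty$ if $d(\theta)\ge n^{-1+\delta'}$, and that $k\mathcal K=O(1)$ if $d(\theta)\le n^{-1-\delta'}$. As $K$ is convex with $K(0)=0$, this gives, for $T\le n\le T'$,

$$u_k=n^{-1/\kappa+o(1)},\qquad kJ\ge T^{1-\delta/2}I.\tag{12}$$

*Replacing the estimate.* Let $\tilde\theta_k=(\tilde\eta_k,\tilde\varepsilon_k)$, where $\tilde\eta_k=(kJ)^{-1}\sum_{j\le k}\sigma_j$. This point maximizes $F=\sum_{j\le k}\psi_j+a\log\varepsilon$. By (12), Chebyshev's inequality and Lemma 5.2(i), it lies in $\mathcal B$ outside probability $T^{-c}$.

Comparison with $\theta^*+v/n$ shows that $P_{\hat\theta_n}(Y_1^n)\ge n^{-C}P(Y_1^n)$. So (6) and the choice of $\Theta'$ also place $\hat\theta_n$ in $\mathcal B$, outside probability $e^{-T^c}$.

On $\mathcal B$ the logarithm of the penalty is $a\log\varepsilon+\mathrm{const}+O(T^{-1/2+\delta})$. Concavity gives

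$$F(\tilde\theta_k)-F(\theta)\ge\tfrac12|(kJ)^{1/2}(\eta-\tilde\eta_k)|^2+a\Big(\frac\varepsilon{\tilde\varepsilon_k}-1-\log\frac\varepsilon{\tilde\varepsilon_k}\Big).$$

Outside the event in (10), both $|(kJ)^{1/2}(\hat\eta_n-\tilde\eta_k)|$ and $|\hat\varepsilon_n/\tilde\varepsilon_k-1|$ are therefore at most $CT^{-\beta/10}$.

Let $k_i=\lfloor n_i/m\rfloor$, and take $n=n_i$, $k=k_i$. Replacing $\hat\theta_n$ by $\tilde\theta_k$ in $\sum_{k_i<j\le k_{i+1}}\psi_j$ changes this sum by at most

$$CT^{-\beta/10}\Big(1+\Big|(kJ)^{-1/2}\sum\sigma_j\Big|+|(kJ)^{1/2}\tilde\eta_k|+\Big|\sum x_j(\tilde\varepsilon_k)\Big|+\sum x_j(\tilde\varepsilon_k)^2\Big),$$

with sums over the same range. The new variables are independent of $\tilde\theta_k$, so the bracket has bounded mean by (8) and Lemma 5.2(i).

Up to $O(1)$, the difference $S_{T'}-S_T$ equals $\sum_i\big(\ell_{n_i}(\hat\theta_{n_i})-\ell_{n_{i+1}}(\hat\theta_{n_i})\big)$, summed over $T\le n_i<T'$. A union bound over these update times shows that, outside probability $T^{-c}$,

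$$S_{T'}-S_T=\tilde S+O(1),\qquad\tilde S=-\sum_i\ \sum_{k_i<j\le k_{i+1}}\psi_j(\tilde\theta_{k_i}).\tag{13}$$

*Mean and variance.* Put $\bar V_k=k\mathcal K(\tilde\theta_k)$. Then

$$\bar V_k=V_k+\tfrac12\Big|(kJ)^{-1/2}\sum_{j\le k}\sigma_j\Big|^2,\qquad E\bar V_k=EV_k+\frac{p_0}2 .$$

By (12) the summands $(kJ)^{-1/2}\sigma_j$ are bounded by 1. Their sum has bounded moments of every order, and a fraction $\tau$ of them has a sum with second and fourth moments $O(\tau)$. Thus the moment bounds and part (ii) of Lemma 5.2 hold also for $\bar V_k$.

Put $\tau_i=k_{i+1}/k_i-1$. These numbers tend to zero uniformly as $T\to\infty$. The variable $\tilde S$ equals $\sum\tau_i\bar V_{k_i}$ plus a martingale of variance at most $C\sum\tau_i\le C\log T$. Deleting the first $k$ variables shows that

$$|\mathrm{Cov}(\bar V_k,\bar V_{k'})|\le C(k/k')^{1/8}\qquad(k\le k').$$

Consequently $\mathrm{Var}\,\tilde S\le C\log T$.

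Deleting the last variables instead gives $|E\bar V_j-E\bar V_{k_i}|\le C\tau_i^{1/8}$ for $k_i\le j<k_{i+1}$. By Lemma 5.2(iii) and (12),

$$E\tilde S=\sum_{j=\lfloor T/m\rfloor}^{\lfloor T'/m\rfloor-1}\frac{E\bar V_j}j+o(\log T)=\lambda'\log\frac{T'}T+o(\log T).$$

*Conclusion.* Define $T_{j+1}=T_j'$, so that $\log T_{j+1}/\log T_j\to1+\delta$. By Chebyshev's inequality, a deviation of $\tilde S$ by $(\log T_j)^{2/3}$ has probability $O((\log T_j)^{-1/3})$, which is summable in $j$. With (13) this gives $S_{T_j}/\log T_j\to\lambda'$ almost surely.

To pass to all times, note that $e^{-S_n}$ is a nonnegative supermartingale. For fixed $\gamma>0$, the probability that $S$ ever falls by $\gamma\log T_j$ after a given stopping time is at most $T_j^{-\gamma}$. Apply this at $T_j$, and at the first $n\in[T_j,T_{j+1}]$ with $S_n\ge(\lambda'+2\gamma)\log T_{j+1}$. The Borel–Cantelli lemma gives, almost surely for large $j$,

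$$(\lambda'-2\gamma)\log T_j\le S_n\le(\lambda'+2\gamma)\log T_{j+1}\qquad(T_j\le n\le T_{j+1}).$$

Let $\gamma$ and then $\delta$ tend to zero. ∎

Theorems 4.1, 4.2 and 5.1 allow any number of unknown zeros, but they identify exponents and not limit distributions. Theorem 5.2 does not cover several unknown zeros, nor re-estimation after every letter as in [10]. In the latter case a rare word can change the estimate by a constant factor while it is still being encoded, and we have not determined the resulting loss.
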